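# A Short Proof of Directional Differentiability for a Class of $H_0^1$-Elliptic Variational Inequalities of the Second Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Christof and Meyer on $H_0^1$-elliptic variational inequalities whose convex integrand is $C^2$ on either side of a kink at the origin. The theorem states that the solution map is Hadamard directionally differentiable with respect to the right-hand side and the coefficient of the integrand, both taken in $L^p$ with $p>d/2$. It also characterizes the derivative by a variational inequality. The hypotheses are the original ones: at the reference point, the coefficient is continuous and positive, the solution lies in $C^1\cap W^{2,1}$, and the boundary of its nonzero set is, up to a closed set of zero capacity, a Lipschitz hypersurface whose degenerate parts are relatively open. A single integration by parts produces both the surface integral and the trace constraints of the limit problem.

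**Key words.** Variational Inequalities of the Second Kind, Hadamard Directional Differentiability, Second Order Difference Quotients, Divergence Theorem

**AMS subject classifications.** 35B30, 47J20, 49J40, 49K40

## 1. Introduction

We consider the solution map $S:(c,f)\mapsto w$ of the variational inequality (VI)

$$w\in H_0^1(\Omega),\quad a(w,v-w)+\int_\Omega c\,j(v)\,d\lambda-\int_\Omega c\,j(w)\,d\lambda\ge\langle f,v-w\rangle\quad\forall v\in H_0^1(\Omega). \tag{P}$$

Here $a$ is the bilinear form of a second order elliptic operator, and $j$ is convex and piecewise $C^2$ with one kink, located at zero. Under regularity conditions on $c$, $w$ and $\partial\{w\ne0\}$ (Assumptions 2.1 and 4.1 below), Christof and Meyer [2, Theorem 4.14] showed that $S$ is Hadamard directionally differentiable and identified its derivative. We reprove this result in full as Theorem 4.8.

We first describe the related work. Directional differentiability for VIs of obstacle type goes back to Mignot [13] and Haraux [11]. Problem (P) with $j=|\cdot|$ was treated in [5] under conditions that keep the sets $\{w>0\}$ and $\{w<0\}$ apart; for further results on VIs of the second kind, see [12]. The abstract theory in [1, 4, 6] reduces differentiability to the epi-convergence of second order difference quotients, and [4, Theorem 2.13] does so by a brief, elementary argument. For (P), the difficulty is to compute the limit of these quotients. In [2], this is done by flattening $\partial\{w\neq0\}$, rescaling a thin layer, estimating the remainders and reassembling the local limits. Related surface integrals occur in bang-bang control, where they are also handled in graph coordinates; see [3, Section 6.2] and [15, Lemma 3.6].

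Our contribution is to replace this computation by an identity. The singular part of the difference quotients is a density $v/t$ on $\{w>0\}$, where $v=(\zeta-w/t)_+$ and $\zeta\ge0$. It satisfies

$$\frac vt\,\nabla w=v\nabla\zeta-\tfrac12\nabla(v^2).$$

As $t\to0$, the function $v$ tends to zero in $\{w>0\}$ but stays equal to $\zeta$ on the boundary of this set. The divergence theorem therefore gives the limit of the left-hand side. Where $\nabla w\ne0$, we divide by the gradient and obtain the surface integral. Where $\nabla w=0$, a bound on the mass of $v/t$ forces $\zeta$ to vanish on the boundary. The argument needs only weak convergence in $H^1$, so the $L^\infty$-Lipschitz estimate for $S$ used in [2] becomes unnecessary as well.

Integrating $\operatorname{div}(v^2X)$ is the classical device for proving trace inequalities [10, Theorem 1.5.1.10]. We are not aware of an earlier use of it for the present limit. The multiplier in Lemma 2.3 is used as in [5], the approximation of test functions follows [2], and the final passage to the limit follows [2, 4]. All of these steps are proved below.

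Section 2 fixes the setting and lists the textbook results that we use. Section 3 splits the difference quotients into three nonnegative parts. Section 4 contains the integration by parts and the proof of the theorem, and Section 5 compares the argument with the original one.

## 2. Notation and Preliminary Results

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Both are nonnegative, whereas $x^-$ in [2] stands for $-x_-$. The Lebesgue and surface measures are $\lambda$ and $\mathcal H^{d-1}$, and $L^p_+(\Omega)$ is the nonnegative cone of $L^p(\Omega)$. Sets such as $\{w>0\}$ are subsets of $\Omega$. Values of Sobolev functions on hypersurfaces are understood as traces.

**Assumption 2.1 (Standing Assumptions).**

a) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded strong Lipschitz domain, and $p>d/2$.

b) $a(v_1,v_2)=\langle Av_1,v_2\rangle$ with $Av=-\sum_{i,l}\partial_l(\alpha_{il}\partial_iv)+\beta v$. The coefficients $\alpha_{il}\in C^1(\overline\Omega)$ are uniformly elliptic, not necessarily symmetric, and $\beta\in L^\infty_+(\Omega)$.

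c) $j(x)=j_1(x_+)+j_2(x_-)$, where $j_1,j_2\in C^2([0,\infty))$ are nonnegative and convex, $j_i(0)=0$, and $\kappa_i:=j_i'(0)>0$. We set $\kappa:=\kappa_1+\kappa_2$.

d) $f\in L^p(\Omega)$, $c\in C(\overline\Omega)$, $c>0$ in $\Omega$, and $w:=S(c,f)\in C^1(\Omega)\cap W^{2,1}(\Omega)$.

Since $p>d/2$, the space $H_0^1(\Omega)$ embeds compactly into $L^{p'}(\Omega)$, where $p'$ is the conjugate exponent. The map $S$ is well defined on $L^p_+(\Omega)\times L^p(\Omega)$ because $a$ is continuous and coercive and the integral functional in (P) is proper, convex and lower semicontinuous [9, Chapter I, Theorem 4.1].

We use the following standard facts.

**(F1)** For $F\in L^p(\Omega)$, the solution $y\in H_0^1(\Omega)$ of $Ay=F$ satisfies $\|y\|_{L^\infty}\le C\|F\|_{L^p}$, and $y\ge0$ if $F\ge0$ [8, Theorems 8.1 and 8.16].

**(F2)** The operations $\max$ and $\min$ are continuous on $H_0^1(\Omega)$ and commute with traces, and $\nabla v_+=\mathbb 1_{\{v>0\}}\nabla v$. The gradient of a $W^{1,1}$-function vanishes a.e. on its zero set; cf. [8, Section 7.4].

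**(F3)** Let $G\subset U\subset\Omega$ be open. Suppose that $G$ has a *Lipschitz boundary in $U$*, meaning that near each point of $\Gamma:=U\cap\partial G$ it is the region on one side of a Lipschitz graph. Let $\nu$ be the inner unit normal. Then the trace map $H^1(\Omega)\to L^2(\Gamma\cap E)$ is compact for every compact $E\subset U$, and

$$\int_G\operatorname{div}(v^2X)\,d\lambda=-\int_\Gamma v^2X\cdot\nu\,d\mathcal H^{d-1}\qquad\forall v\in H^1(\Omega),\ X\in C_c^1(U;\mathbb R^d).$$

If $v$ has compact support in $U$ and zero trace on $\Gamma$, then $v|_G\in H_0^1(G)$. See [14, Chapters 2 and 3] and [7, Section 5.5].

**Lemma 2.2.** *For all $(\tilde c,\tilde f)\in L^p_+(\Omega)\times L^p(\Omega)$, we have $\|S(\tilde c,\tilde f)\|_{L^\infty}\le C\|\tilde f\|_{L^p}$, with $C$ as in* (F1).

*Proof.* Put $\tilde w=S(\tilde c,\tilde f)$, $y=A^{-1}|\tilde f|\ge0$ and $e=(\tilde w-y)_+$. The test function $v=\min(\tilde w,y)=\tilde w-e$ satisfies $j(v)\le j(\tilde w)$. Hence (P) gives $a(\tilde w,e)\le\langle\tilde f,e\rangle\le a(y,e)$. Thus $a(e,e)=a(\tilde w-y,e)\le0$, so $\tilde w\le y$. Testing with $\max(\tilde w,-y)$ gives $\tilde w\ge-y$ in the same way. Now apply (F1). ∎

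**Lemma 2.3.** *The multiplier $q:=f-Aw$ belongs to $L^\infty(\Omega)$, and*

$$q=c\,j'(w)\ \text{ a.e. in }\{w\ne0\},\qquad -c\kappa_2\le q=f\le c\kappa_1\ \text{ a.e. in }\{w=0\}.$$

*Proof.* Since $w\in W^{2,1}(\Omega)$, we have $q\in L^1(\Omega)$. Test (P) with $w+s\varphi$, $\varphi\in C_c^\infty(\Omega)$, divide by $s$, and let $s\downarrow0$. As $w$ is bounded, dominated convergence gives

$$\int_\Omega q\varphi\,d\lambda\le\int_\Omega c\,j'(w;\varphi)\,d\lambda.$$

By bounded a.e. approximation, this extends to $\varphi=\pm\mathbb 1_E$ for measurable $E$. Hence $-c\,j'(w;-1)\le q\le c\,j'(w;1)$ a.e. Finally, (F2) applied to $w$ and then to $\nabla w$ shows that $Aw=0$ a.e. in $\{w=0\}$. ∎

## 3. Difference Quotients and Strategy of the Proof

To obtain Hadamard differentiability directly, we let the directions vary.

**Assumption 3.1.** We are given $0<t_n\to0$ and $(h_n,g_n)\to(h,g)$ in $L^p(\Omega)\times L^p(\Omega)$ with $c+t_nh_n\ge0$. We put

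$$\delta_n:=\frac{S(c+t_nh_n,f+t_ng_n)-w}{t_n}.$$

By Lemma 2.2, each $\delta_n$ lies in $Z:=H_0^1(\Omega)\cap L^\infty(\Omega)$. For $z\in Z$, define

$$Q_n(z):=\int_\Omega\frac{c\,(j(w+t_nz)-j(w))-t_nqz}{t_n^2}\,d\lambda,\qquad H_n(z):=\int_\Omega h_n\frac{j(w+t_nz)-j(w)}{t_n}\,d\lambda.$$

Lemma 2.3 and the convexity of $j$ give $Q_n\ge0$. Testing the perturbed VI with $w+t_nz$ and dividing by $t_n^2$ yields

$$a(\delta_n,z-\delta_n)+Q_n(z)-Q_n(\delta_n)+H_n(z)-H_n(\delta_n)\ge\langle g_n,z-\delta_n\rangle\quad\forall z\in Z. \tag{3.1}$$

We also set $H(z):=\int_\Omega h\,j'(w;z)\,d\lambda$. This functional is continuous on $H_0^1(\Omega)$ because $w$ is bounded.

**Lemma 3.2.** *The sequences $\|\delta_n\|_{H^1}$ and $Q_n(\delta_n)$ are bounded, and $H_n(z)\to H(z)$ for every $z\in Z$. If $\delta_n\to\delta$ weakly in $H_0^1(\Omega)$ and a.e., then $H_n(\delta_n)\to H(\delta)$.*

*Proof.* The functions $w+t_n\delta_n$ are uniformly bounded by Lemma 2.2, and $j$ is locally Lipschitz. Thus

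$$|j(w+t_n\delta_n)-j(w)|\le Lt_n|\delta_n|$$

with $L$ independent of $n$. Taking $z=0$ in (3.1) now gives $a(\delta_n,\delta_n)+Q_n(\delta_n)\le C\|\delta_n\|_{H^1}$, which proves both bounds.

If $\delta_n\to\delta$ weakly and a.e., the quotients $(j(w+t_n\delta_n)-j(w))/t_n$ converge a.e. to $j'(w;\delta)$. Their majorants $L|\delta_n|$ converge in $L^{p'}(\Omega)$, so the quotients do too. Hence $H_n(\delta_n)\to H(\delta)$. The same argument applies to a fixed $z\in Z$. ∎

To analyze $Q_n$, we subtract the kink from $j$. The function

$$k(x):=j(x)-\kappa_1x_+-\kappa_2x_-$$

is convex and $C^1$, its derivative is locally Lipschitz, and $k'(0)=0$. For $u\in\{w,-w\}$ and $\zeta\ge0$, define the nonnegative functions

$$\begin{aligned}
r_n(z)&:=t_n^{-2}\big(k(w+t_nz)-k(w)-t_nk'(w)z\big),\\
\sigma(z)&:=\mathbb 1_{\{w=0\}}\big((c\kappa_1-f)z_++(c\kappa_2+f)z_-\big),\\
\rho_n(u,\zeta)&:=\mathbb 1_{\{u>0\}}\,t_n^{-1}(\zeta-u/t_n)_+ .
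\end{aligned}$$

**Lemma 3.3.** *For all $z\in Z$,*

$$Q_n(z)=\int_\Omega c\,r_n(z)\,d\lambda+\frac1{t_n}\int_\Omega\sigma(z)\,d\lambda+\kappa\int_\Omega c\,\big(\rho_n(w,z_-)+\rho_n(-w,z_+)\big)\,d\lambda. \tag{3.2}$$

*Proof.* We compare the integrands using Lemma 2.3. On $\{w>0\}$, use

$$j(x)=k(x)+\kappa_1x+\kappa x_-,\qquad q=c\,(k'(w)+\kappa_1),\qquad (w+t_nz)_-=(t_nz_--w)_+.$$

The set $\{w<0\}$ is symmetric. On $\{w=0\}$, use $q=f$ and the definition of $k$. ∎

The first term in (3.2) is easy to handle. By Taylor's formula, $r_n(z_n)\to r(z)$ at every point where $z_n\to z$, with

$$r(z):=\begin{cases}\frac12j''(w)z^2&\text{in }\{w\ne0\},\\[2pt] \frac12\big(j_1''(0)z_+^2+j_2''(0)z_-^2\big)&\text{in }\{w=0\}.\end{cases} \tag{3.3}$$

For fixed $z\in Z$, the functions $r_n(z)$ are moreover uniformly bounded. The second term in (3.2) merely enforces $\sigma(z)=0$ in the limit. Three steps remain:

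1. Determine the limit of the densities $\rho_n$ (Lemma 4.3 and Proposition 4.4).
2. Deduce matching lower and upper bounds for $Q_n$ (Corollaries 4.5 and 4.7).
3. Insert these bounds into (3.1) (Theorem 4.8).

## 4. Sensitivity Analysis by Integration by Parts

For $u\in\{w,-w\}$, the regular and degenerate parts of $\Omega\cap\partial\{u>0\}$ are

$$\mathcal M:=\{w=0\}\cap\{\nabla w\ne0\},\qquad\mathcal D(u):=\partial\{u>0\}\cap\{\nabla w=0\}.$$

The set $\mathcal M$ is a $C^1$-hypersurface by the implicit function theorem, and $\mathcal D(u)$ is a relatively closed subset of $\Omega$. Throughout this section, we impose the geometric hypothesis of [2, Assumption 4.3].

**Assumption 4.1 (Structural Assumptions).** There is a closed set $\mathcal C\subset\overline\Omega$ with the following properties.

a) $\mathcal C$ has $H^1$-capacity zero. That is, there are compactly supported Lipschitz functions $\phi_m:\mathbb R^d\to[0,1]$ with $\phi_m=1$ near $\mathcal C$ and $\|\phi_m\|_{H^1}\to0$.

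b) $\partial\{w\ne0\}\setminus\mathcal C$ is a strong $(d-1)$-dimensional Lipschitz submanifold. That is, in suitable orthonormal coordinates, each of its points has a neighborhood $B\times I$ in which the set is the graph of a Lipschitz map $B\to I$. Here $B$ is an open ball and $I$ an open interval.

c) The sets $\mathcal N(u):=\mathcal D(u)\setminus\mathcal C$, $u\in\{w,-w\}$, are relatively open in $\partial\{w\ne0\}\setminus\mathcal C$.

The condition $\lambda(\partial\{w\ne0\})=0$, which is also listed in [2], will not be used. We write $\mathcal N^\pm:=\mathcal N(\pm w)$.

The *reduced critical cone* $T=T^{\rm red}_{\rm crit}(c,f)$ consists of all $z\in H_0^1(\Omega)$ that satisfy

$$\int_{\mathcal M}\frac{c\,z^2}{|\nabla w|}\,d\mathcal H^{d-1}<\infty, \tag{4.1}$$

$$\begin{aligned}z_+&=0\ \text{ a.e. in }\{w=0\}\cap\{-c\kappa_2\le f<c\kappa_1\},\\ z_-&=0\ \text{ a.e. in }\{w=0\}\cap\{-c\kappa_2<f\le c\kappa_1\},\end{aligned} \tag{4.2}$$

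$$z_+=0\ \ \mathcal H^{d-1}\text{-a.e. on }\mathcal N^-,\qquad z_-=0\ \ \mathcal H^{d-1}\text{-a.e. on }\mathcal N^+. \tag{4.3}$$

By Lemma 2.3, condition (4.2) is equivalent to $\sigma(z)=0$ a.e. With $r$ as in (3.3), we set

$$R(z):=\frac12\int_{\mathcal M}\frac{c\,z^2}{|\nabla w|}\,d\mathcal H^{d-1},\qquad J(z):=\int_\Omega c\,r(z)\,d\lambda+\kappa R(z). \tag{4.4}$$

Thus $T$ and $J$ are the cone and the functional of [2, Corollary 4.12 and (4.28)], and $J$ is finite on $T$.

Parts b) and c) of Assumption 4.1 enter through the following observation.

**Lemma 4.2.** *Let $u\in\{w,-w\}$. In suitable orthonormal coordinates, every $x\in\mathcal N(u)$ has a neighborhood $U=B\times I\subset\Omega$ in which $\Gamma:=U\cap\mathcal D(u)=U\cap\mathcal N(u)$ is the graph of a Lipschitz map $B\to I$. Moreover, $u>0$ on at least one of the two components of $U\setminus\Gamma$.*

*Proof.* Take the cylinder from Assumption 4.1 b). By c) and the closedness of $\mathcal C$, we can shrink $I$ and then $B$ so that $U\subset\Omega\setminus\mathcal C$ and $U\cap\partial\{w\ne0\}\subset\mathcal N(u)$. Since $\mathcal D(u)\subset\partial\{w\ne0\}$, this gives the first claim.

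The two components of $U\setminus\Gamma$ do not meet $\partial\{w\ne0\}$. On each of them, $u$ is therefore positive, negative or identically zero. As $x\in\partial\{u>0\}$ and $u=0$ on $\Gamma$, the first case must occur. ∎

We come to the main step.

**Lemma 4.3.** *Let $u\in\{w,-w\}$, let $0\le\zeta_n\rightharpoonup\zeta$ in $H_0^1(\Omega)$, and put $\rho_n:=\rho_n(u,\zeta_n)$. Let $U,G,\Gamma,\nu$ be as in* (F3), *with $u>0$ in $G$ and $u=0$ on $\Gamma$. Then*

$$\lim_{n\to\infty}\int_G\rho_n\,X\cdot\nabla u\,d\lambda=\frac12\int_\Gamma\zeta^2\,X\cdot\nu\,d\mathcal H^{d-1}\qquad\forall X\in C_c^1(U;\mathbb R^d). \tag{4.5}$$

*Proof.* Let $v_n:=(\zeta_n-u/t_n)_+\in H_0^1(\Omega)$. Then $v_n=\zeta_n$ on $\Gamma$, and

$$\rho_n\nabla u=v_n\nabla\zeta_n-\tfrac12\nabla(v_n^2)\quad\text{in }G.$$

Multiplying by $X$ and applying (F3) gives

$$\int_G\rho_n\,X\cdot\nabla u\,d\lambda=\frac12\int_\Gamma\zeta_n^2\,X\cdot\nu\,d\mathcal H^{d-1}+\int_G\Big(v_n\,X\cdot\nabla\zeta_n+\frac12v_n^2\operatorname{div}X\Big)d\lambda.$$

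The boundary term converges to the right-hand side of (4.5) by compactness of the trace. Since $u>0$ in $G$, Rellich's theorem and dominated convergence give

$$0\le v_n\le|\zeta_n-\zeta|+(\zeta-u/t_n)_+\to0\quad\text{in }L^2(G).$$

As $\nabla\zeta_n$ is bounded in $L^2$, the last integral tends to zero. ∎

The required information on $\rho_n$ now follows by choosing $X$.

**Proposition 4.4.** *Let $u,\zeta_n,\zeta,\rho_n$ be as in Lemma 4.3.*

*a) We have $\liminf_n\int_\Omega c\rho_n\,d\lambda\ge R(\zeta)$.*

*b) If $\zeta_n=\zeta$ for all $n$, and $\zeta$ is bounded with compact support in $\Omega\setminus\mathcal D(u)$, then $\limsup_n\int_\Omega c\rho_n\,d\lambda\le R(\zeta)$.*

*c) If $\sup_n\int_\Omega c\rho_n\,d\lambda<\infty$, then $\zeta=0$ $\mathcal H^{d-1}$-a.e. on $\mathcal N(u)$.*

*Proof.* Ad a): Apply Lemma 4.3 with $U=\{\nabla w\ne0\}$ and $G=U\cap\{u>0\}$. Here $\Gamma=\mathcal M$ and $\nu=\nabla u/|\nabla u|$.

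Given $0\le\chi\in C_c^1(U)$, uniform approximation of $2\nabla u/|\nabla u|^2$ provides a smooth field $Y$ with $Y\cdot\nabla u\ge1$ on $\operatorname{supp}\chi$. The choice $X=\chi Y$ in (4.5) shows that $\int_\Omega\chi\rho_n\,d\lambda$ is bounded. Thus $\rho_n$ is bounded in $L^1_{\rm loc}(U)$, and (4.5) extends by uniform approximation to all $X\in C_c(U;\mathbb R^d)$. Taking $X=\psi c\,\nabla u/|\nabla u|^2$, we obtain

$$\lim_{n\to\infty}\int_\Omega\psi c\rho_n\,d\lambda=\frac12\int_{\mathcal M}\psi\,\frac{c\,\zeta^2}{|\nabla w|}\,d\mathcal H^{d-1}\qquad\forall\psi\in C_c(U). \tag{4.6}$$

Since $\rho_n\ge0$, letting $0\le\psi\uparrow\mathbb 1_U$ proves a).

Ad b): Keep $U$ as in a). As $\varepsilon\downarrow0$, the compact sets

$$E_\varepsilon:=\operatorname{supp}\zeta\cap\overline{\{u>0\}}\cap\{u\le\varepsilon\}$$

decrease to $\operatorname{supp}\zeta\cap\partial\{u>0\}$, which lies in $U$ by hypothesis. Hence $E_\varepsilon\subset U$ for some $\varepsilon>0$. Once $t_n\|\zeta\|_{L^\infty}\le\varepsilon$, the function $\rho_n$ vanishes a.e. outside $E_\varepsilon$. The claim follows from (4.6) with $0\le\psi\le1$ and $\psi=1$ on $E_\varepsilon$.

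Ad c): Take $U$ and $\Gamma$ from Lemma 4.2, and let $G$ be a component of $U\setminus\Gamma$ on which $u>0$. After reflecting the last coordinate if necessary, $G$ lies above the graph, so $\nu_d>0$ a.e. on $\Gamma$.

Let $\Gamma_0\subset\Gamma$ be compact and let $\varepsilon>0$. The open set $U\cap\{|\nabla u|<\varepsilon c\}$ contains $\Gamma_0$. Choose a $C^1$-function $0\le\varphi\le1$ with compact support in this set and $\varphi=1$ on $\Gamma_0$. Then (4.5) with $X=\varphi e_d$ gives

$$\frac12\int_{\Gamma_0}\zeta^2\nu_d\,d\mathcal H^{d-1}\le\lim_{n\to\infty}\int_G\rho_n\,\varphi\,\partial_du\,d\lambda\le\varepsilon\sup_n\int_\Omega c\rho_n\,d\lambda.$$

As $\varepsilon$ and $\Gamma_0$ are arbitrary, $\zeta=0$ a.e. on $\Gamma$. Countably many such graphs cover $\mathcal N(u)$. ∎

**Corollary 4.5 (Lower bound).** *If $\delta_n\to\delta$ weakly in $H_0^1(\Omega)$ and a.e., then $\delta\in T$ and $\liminf_nQ_n(\delta_n)\ge J(\delta)$.*

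*Proof.* For $z=\delta_n$, all terms in (3.2) are nonnegative, so each is bounded by Lemma 3.2. In particular, $\int_\Omega\sigma(\delta_n)\,d\lambda\to0$. Fatou's lemma gives $\sigma(\delta)=0$, which is (4.2).

The functions $(\delta_n)_\pm$ are bounded in $H^1$ and converge in $L^2$, so $(\delta_n)_\pm\rightharpoonup\delta_\pm$. We may thus apply Proposition 4.4 to the pairs $(w,(\delta_n)_-)$ and $(-w,(\delta_n)_+)$. Part c) gives (4.3). Part a) and Fatou's lemma for $c\,r_n(\delta_n)$ give

$$\infty>\liminf_{n\to\infty}Q_n(\delta_n)\ge\int_\Omega c\,r(\delta)\,d\lambda+\kappa R(\delta_-)+\kappa R(\delta_+)=J(\delta).$$

This also proves (4.1). ∎

For the upper bound, we move the supports of the test functions away from the degenerate sets, as in [2, Lemma 4.13].

**Lemma 4.6.** *Let $u\in\{w,-w\}$, and let $0\le\zeta\in H_0^1(\Omega)$ have zero trace on $\mathcal N(u)$. Then $\zeta$ lies in the $H^1$-closure of $C_c^\infty(\Omega\setminus\mathcal D(u))$.*

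*Proof.* We make two reductions, both of which preserve the hypotheses. If $\psi_m\in C_c^\infty(\Omega)$ and $\psi_m\to\zeta$ in $H^1$, then $\min(\zeta,(\psi_m)_+)\to\zeta$ in $H^1$. So we may assume that $\zeta$ is bounded and has compact support in $\Omega$. For such $\zeta$, the functions $\phi_m$ from Assumption 4.1 a) satisfy

$$\|\nabla(\phi_m\zeta)\|_{L^2}\le\|\zeta\|_{L^\infty}\|\nabla\phi_m\|_{L^2}+\|\phi_m\nabla\zeta\|_{L^2}\to0$$

by dominated convergence. Replacing $\zeta$ with $(1-\phi_m)\zeta$, we may assume that its support is a compact subset of $\Omega\setminus\mathcal C$.

Each point of this support has a neighborhood $U\subset\Omega$ that either misses $\mathcal D(u)$ or is as in Lemma 4.2. By a partition of unity, it suffices to treat $\zeta$ with compact support in one such $U$. In the first case, we mollify. In the second, (F3) gives $\zeta|_G\in H_0^1(G)$ for both components $G$ of $U\setminus\mathcal D(u)$. ∎

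**Corollary 4.7 (Upper bound).** *For every $z\in T$, there are $z^m\in Z$ with $z^m\to z$ in $H_0^1(\Omega)$ and $\limsup_nQ_n(z^m)\le J(z)$ for each $m$.*

*Proof.* By (4.3) and Lemma 4.6, there are $\varphi_m\in C_c^\infty(\Omega\setminus\mathcal D(-w))$ and $\psi_m\in C_c^\infty(\Omega\setminus\mathcal D(w))$ with $\varphi_m\to z_+$ and $\psi_m\to z_-$ in $H^1$. Set

$$z^m:=\min\big(z_+,(\varphi_m)_+\big)-\min\big(z_-,(\psi_m)_+\big).$$

Then $z^m\in Z$, $z^m\to z$ and $0\le z^m_\pm\le z_\pm$. Consequently, $\sigma(z^m)=0$ and $J(z^m)\le J(z)$. Proposition 4.4 b) applies to the pairs $(w,z^m_-)$ and $(-w,z^m_+)$, and dominated convergence applies to $c\,r_n(z^m)$. Thus (3.2) gives $\limsup_nQ_n(z^m)\le J(z^m)\le J(z)$. ∎

**Theorem 4.8** (Christof and Meyer [2, Theorem 4.14])**.** *Under Assumptions 2.1 and 4.1, the map $S:L^p_+(\Omega)\times L^p(\Omega)\to H_0^1(\Omega)$ has a Hadamard directional derivative $\delta=S'((c,f);(h,g))$ in every direction $(h,g)\in\mathbb R^+(L^p_+(\Omega)-c)\times L^p(\Omega)$. With $T$ and $J$ given by* (4.1)–(4.4), *this derivative is the unique solution of*

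$$\delta\in T,\quad a(\delta,z-\delta)+J(z)-J(\delta)+\int_\Omega h\,\big(j'(w;z)-j'(w;\delta)\big)\,d\lambda\ge\langle g,z-\delta\rangle\quad\forall z\in T. \tag{4.7}$$

*Proof.* Problem (4.7) has at most one solution. Indeed, testing the inequalities for two solutions $\delta,\tilde\delta$ with each other and adding gives $a(\delta-\tilde\delta,\delta-\tilde\delta)\le0$.

For the stated directions, $c+th\ge0$ for all small $t>0$, so sequences as in Assumption 3.1 exist. Fix any such sequences. By Lemma 3.2, every subsequence of $(\delta_n)$ has a further subsequence that converges weakly in $H_0^1(\Omega)$ and a.e. to some $\delta$. We work along this subsequence. Corollary 4.5 gives $\delta\in T$.

Let $z\in T$, and insert the functions $z^m$ from Corollary 4.7 into (3.1). Let first $n\to\infty$ and then $m\to\infty$. Lemma 3.2 and Corollaries 4.5 and 4.7 yield

$$\limsup_{n\to\infty}a(\delta_n,\delta_n)\le a(\delta,z)+J(z)-J(\delta)+H(z)-H(\delta)-\langle g,z-\delta\rangle. \tag{4.8}$$

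For $z=\delta$, this reads $\limsup_na(\delta_n,\delta_n)\le a(\delta,\delta)$. By weak convergence, it follows that

$$\limsup_{n\to\infty}a(\delta_n-\delta,\delta_n-\delta)\le0.$$

Hence $\delta_n\to\delta$ strongly by coercivity. The left-hand side of (4.8) therefore equals $a(\delta,\delta)$, and $\delta$ solves (4.7).

By uniqueness, the whole sequence $(\delta_n)$ converges strongly to this solution, which depends only on $(h,g)$. This is the asserted Hadamard directional differentiability. ∎

## 5. Concluding Remarks and Comparison with the Original Proof

The proof above shortens that of [2] in three places.

First, Lemma 4.3 and Proposition 4.4 replace Propositions 4.6, 4.7 and 4.8 and Corollary 4.9 of [2], which form the technical core of that paper. There, the regular and the degenerate boundary require separate layer estimates, and each estimate has to be transferred from a flat model to the actual geometry. Here both cases are read off from (4.5). There is no flattening or rescaling, and the only error term vanishes because $v_n\to0$ in $L^2$. Apart from the classical facts in (F3), a partition of unity appears only in Lemma 4.6.

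Second, the layer estimate on $\mathcal M$ in [2] requires the difference quotients to be bounded in $L^\infty$, which is supplied by the Lipschitz estimate [2, Theorem 2.6]. Lemma 4.3 holds for every nonnegative weakly convergent sequence. We therefore need an $L^\infty$-bound only for the solutions themselves, and this follows by comparison with a linear equation.

Third, the pointwise splitting (3.2) removes the smooth part of $j$ once and displays the constraints (4.2) directly. It replaces the repeated Taylor expansions and the separate study of the critical cone in [2, Lemmas 3.5, 3.7 and 4.5].

## References

[1] Christof, C.: *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, Dissertation, TU Dortmund (2018)

[2] Christof, C., and Meyer, C.: *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind*, Preprint SPP1962-012 (2017); published in Set-Valued Var. Anal., 27 (2019). All statement numbers and comparisons refer to the preprint.

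[3] Christof, C., and Wachsmuth, G.: *No-gap second-order conditions via a directional curvature functional*, arXiv:1707.07579 (2017)

[4] Christof, C., and Wachsmuth, G.: *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720 (2017)

[5] De los Reyes, J.C., and Meyer, C.: *Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind*, J. Optim. Theory Appl., 168, 375–409 (2016)

[6] Do, C.N.: *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc., 334, 281–301 (1992)

[7] Evans, L.C.: *Partial Differential Equations*, 2nd edition, AMS, Providence, RI (2010)

[8] Gilbarg, D., and Trudinger, N.S.: *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin (2001)

[9] Glowinski, R.: *Lectures on Numerical Methods for Non-Linear Variational Problems*, Tata Institute of Fundamental Research, Bombay (1980)

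[10] Grisvard, P.: *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston (1985)

[11] Haraux, A.: *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, 29, 615–631 (1977)

[12] Hintermüller, M., and Surowiec, T.M.: *On the directional differentiability of the solution mapping for a class of variational inequalities of the second kind*, Set-Valued Var. Anal., 26 (2018)

[13] Mignot, F.: *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22, 130–185 (1976)

[14] Nečas, J.: *Direct Methods in the Theory of Elliptic Equations*, Springer, Berlin (2012)

[15] Wachsmuth, D., and Wachsmuth, G.: *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829 (2025)
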